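# Shrinkage Estimation for Count Data with Overlapping Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $m$ Poisson means under standardized squared error loss when independent counts are also available for arbitrarily overlapping groups of cells. We ask whether one estimator can have risk below the Cramér–Rao bound at every parameter value, however small the means are. We define the *load* of a design, which is roughly the largest sum of exposure divided by group size over the groups containing one cell. If the load is at most $1/8$, an explicit shrinkage estimator has this property. The constant $1/8$ cannot be replaced by any number greater than $e-1$. The estimator is also exactly minimax, and the minimax risk is a maximum over orderings of the cells. Under a heavy load, the minimax risk can exceed this maximum by a factor of order $m/\log m$.

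## 1 Introduction

For $m\ge2$ independent Poisson counts and standardized squared error loss, the Cramér–Rao bound equals $m$. The counts themselves attain it, and the estimator of Clevenson and Zidek (1975) has smaller risk everywhere. Shrinkage estimators have since been obtained for log-linear models (Hara and Takemura 2004), for losses involving the total (Stoltenberg and Hjort 2019), and for unequal sample sizes (Hamura and Kubokawa 2020).

The closest work is Hamura (2021), who added an independent count whose mean is the sum of all the cell means. The Cramér–Rao bound is then $m-1/2$. He showed that this is the minimax risk and found Bayes estimators whose risks stay below it. He also proved domination results for nested aggregates, and Hamura (2022) treated a multinomial table with additional row counts. In a table with both row and column counts, the aggregates overlap. Likelihood and Bayesian methods are available for such data (Chen and Fienberg 1974; Albert 1985; Gibbons and Greenberg 1994), but we know of no finite-sample optimality result for them.

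Here we ask whether the Cramér–Rao bound can still be beaten everywhere when the aggregates overlap. The efficient weights now depend on the unknown means through the inverse of a matrix with no product structure. Estimating these weights increases the risk, and the question is whether shrinkage recovers the increase. A first-order asymptotic analysis cannot decide this. We prove that the answer is yes for every pattern of overlap with a small load, and that a restriction on the load is necessary.

We then obtain exact minimax risks. For example, an $n_1\times n_2$ table with row and column counts has minimax risk $n_1n_2-n_1/6-n_2/2$ when $19\le n_1\le n_2$ or $n_1=n_2\ge2$. We also give designs in which small counts make the minimax risk much larger than the supremum of the Cramér–Rao bound.

Section 2 contains the main results. Section 3 treats a class of designs with unrestricted load and applies the results to contingency tables. All proofs are in the Appendix.

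## 2 Basic Results

### 2.1 The problem

A *design* is a nonempty finite family $\mathcal A$ of subsets of $\{1,\dots,m\}$, called aggregates, with known exposures $r_A>0$. Every aggregate has at least two cells, and repetitions are allowed. For a vector $w$, write $w_A=\sum_{i\in A}w_i$. We observe independent variables
$$
X_i\sim{\rm Po}(\lambda_i),\quad i=1,\dots,m,\qquad Y_A\sim{\rm Po}(r_A\lambda_A),\quad A\in\mathcal A,
$$
where $\lambda\in(0,\infty)^m$ is unknown. The risk of an $\mathbb R^m$-valued estimator $\delta$ is
$$
R(\delta,\lambda)=E_\lambda\sum_{i=1}^m\frac{(\delta_i-\lambda_i)^2}{\lambda_i},
$$
and the minimax risk is $R^*=\inf_\delta\sup_\lambda R(\delta,\lambda)$.

Let $1_A$ be the indicator vector of $A$, $e_j$ the $j$th unit vector, and $\mathbf 1=(1,\dots,1)^\top$. For $w\in(0,\infty)^m$, put
$$
D(w)={\rm diag}(w),\qquad G(w)=\sum_A\frac{r_A}{w_A}1_A1_A^\top,\qquad J=D^{-1}+G,\qquad K=D^{1/2}GD^{1/2}.
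$$
The Fisher information is $J(\lambda)$. The Cramér–Rao bound for the risk of an unbiased estimator is therefore
$$
{\rm CR}(\lambda)={\rm tr}\{D(\lambda)^{-1}J(\lambda)^{-1}\}={\rm tr}\{I+K(\lambda)\}^{-1}.
$$

We define the *load* of the design by
$$
\eta=\max_{1\le i\le m}\sum_{A\ni i}\frac{r_A}{\nu_A},\qquad \nu_A=\frac{(|A|-3/2)^2}{|A|}.
$$
Note that $|A|-3<\nu_A\le|A|-1$. We also write $c_i=\sum_{A\ni i}r_A$ and $c=\max_ic_i$.

### 2.2 Shrinkage estimators

Let $\mathbb N=\{1,2,\dots\}$ and $W=X+\mathbf 1\in\mathbb N^m$. We use estimators of the form
$$
\delta_i=X_i\{1+u_i(W-e_i,Y)\},\qquad i=1,\dots,m.\tag{2.1}
$$
Throughout, a term with a factor $X_j$ or $w_j-1$ is zero when that factor is zero.

Put $H=(I+GD)^{-1}$ and $M=HG$. Our main estimator $\widehat\lambda$ is (2.1) with
$$
u(w,y)=H(w)\sum_A\frac{y_A}{w_A}1_A-\sum_{j=1}^m(w_j-1)M(w-e_j)e_j-s(w),\tag{2.2}
$$
where
$$
s(w)=\sum_A\frac{\kappa_Ar_A}{w_A}1_A,\qquad \kappa_A=\frac{7|A|}{|A|-3/2}.
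$$
The first two terms of (2.2) give a weighted least squares adjustment of the cells to the aggregates, in the spirit of Deming and Stephan (1940). Leaving one count out of the weights makes this adjustment exactly unbiased. The last term applies a shrinkage of Clevenson–Zidek type within each aggregate. Negative estimates may be replaced by zero, which only lowers the loss.

### 2.3 Risk comparisons

Our calculations rest on the identity of Hudson (1978): for $F$ of polynomial growth,
$$
\lambda_jE[F(W)]=E[(W_j-1)F(W-e_j)].\tag{2.3}
$$
Write $\langle a,b\rangle_w=\sum_iw_ia_ib_i$, with norm $\|\cdot\|_w$.

**Lemma 2.1.** *If $u$ has polynomial growth, the estimator (2.1) has risk*
$$
m+E\big[\|u(W,Y)\|_W^2+2(W-\lambda)^\top u(W,Y)\big].
$$

The following is our main result.

**Theorem 2.1.** *Suppose that $\eta\le1/8$. Then, for every $\lambda\in(0,\infty)^m$,*
$$
R(\widehat\lambda,\lambda)\le{\rm CR}(\lambda)-\frac1{10}\sum_A\frac{r_A|A|}{\lambda_A+|A|}.
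$$
*In particular, $\widehat\lambda$ dominates every unbiased estimator.*

The hypothesis holds, whatever the intersections are, if every aggregate has at least $8c+3$ cells. It holds for aggregates of any size if $c\le1/64$. It also covers unbalanced hierarchies of any depth with unit exposures, provided that every aggregate has at least 19 cells and is at most half the size of its parent.

The next theorem shows that the threshold is correct up to a constant factor.

**Theorem 2.2.**

(i) *In any design, every estimator with bounded risk satisfies $R(\delta,\mathbf 1)\ge m/e$.*

(ii) *Let $\eta_0>e-1$. For every sufficiently large $k$, there is a design with load $\eta_0$ and all aggregates of size $k$ in which no estimator satisfies $R(\delta,\lambda)\le{\rm CR}(\lambda)$ for all $\lambda$.*

The obstruction already occurs in a $2\times2$ table whose rows and columns have exposure $r\ge5$. There ${\rm CR}(\mathbf 1)=1+2/(1+r)+1/(1+2r)<4/e$.

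### 2.4 Minimaxity

Given an ordering $\sigma$ of the cells, assign each aggregate to its earliest cell. Let $d_l(\sigma)$ be the total exposure assigned to the $l$th cell of the ordering, and define
$$
V=\max_\sigma\sum_{l=1}^m\frac1{1+d_l(\sigma)}.
$$

**Lemma 2.2.** *In any design, $R^*\ge\sup_\lambda{\rm CR}(\lambda)=V$.*

This lemma concerns only first-order behavior at large counts. The next theorem addresses whether $V$ is the exact minimax risk.

**Theorem 2.3.**

(i) *If $\eta\le1/8$, then $R^*=V$ and $\widehat\lambda$ is minimax.*

(ii) *If the aggregates are all pairs of cells, with unit exposures, then $V=\sum_{l=1}^m1/l$ and $R^*\ge m/e$. Hence $R^*>V$ for $m\ge8$, and $R^*/V\to\infty$ as $m\to\infty$.*

We do not determine the best constant between $1/8$ and $e-1$, or $R^*$ for a general design with a heavy load. We make no claim about admissibility.

## 3 Extensions

### 3.1 Designs with a transversal

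For some designs, the minimax risk can be found without any condition on the load. Call a set of cells a *transversal* if it meets every aggregate in exactly one cell and each of its members has $c_i=c$. Let $r_\cdot=\sum_Ar_A$ and
$$
\widetilde\lambda_i=X_i\Big\{1+\frac1{1+c}\sum_{A\ni i}\Big(\frac{Y_A}{X_A+|A|-1}-r_A\Big)\Big\}.
$$
For the single aggregate $\{1,\dots,m\}$ with unit exposure, this is the flat-prior Bayes estimator of Hamura (2021).

**Theorem 3.1.**

(i) *In any design, $R(\widetilde\lambda,\lambda)\le m-r_\cdot/(1+c)$ for all $\lambda$.*

(ii) *We have $V=m-r_\cdot/(1+c)$ if and only if a transversal exists. In that case, $R^*=V$ and $\widetilde\lambda$ is minimax.*

### 3.2 Contingency tables

Let the cells form an $n_1\times\dots\times n_p$ table, where $p\ge2$ and every $n_h\ge2$. Take all exposures equal to one.

**Theorem 3.2.**

(i) *Suppose that all one-way margins are observed. If $n_1=\dots=n_p$ or $\eta\le1/8$, then*
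$$
R^*=\sum_{l=1}^m\frac1{1+\#\{h:n_h\ge l\}}.
$$

(ii) *Suppose instead that $p\ge3$, that $n_1=\dots=n_p=n$, and that all two-way margins are observed, so that $c=\binom p2$. Then*
$$
R^*\le n^p-\frac{c}{1+c}\,n^2.
$$
*Equality holds if there are $p-2$ mutually orthogonal Latin squares of order $n$. The converse holds when $n^{p-2}\ge8c+3$. For $p=n+1$, equality holds if and only if a projective plane of order $n$ exists.*

Part (i) with $p=2$ gives the formula stated in the Introduction.

## 4 Appendix

### 4.1 Proofs

**Proof of Lemma 2.1.** Write $u_i=u_i(W,Y)$. By (2.3),
$$
E[\delta_i^2]/\lambda_i=E[W_i(1+u_i)^2],\qquad E[\delta_i]=\lambda_iE[1+u_i].
$$
Since $E[W_i]=\lambda_i+1$, the $i$th term of the risk is $1+E[W_iu_i^2+2(W_i-\lambda_i)u_i]$. $\square$

For Theorem 2.1, we need to control the change in $M$ and $H$ when one count is added or removed. For a function $F$ of $w$, write $F^{\pm j}=F(w\pm e_j)$ and $\Delta_jF=F^{+j}-F$. Let $M_j=Me_j$, and put
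$$
g_j=G_{jj}=\sum_{A\ni j}\frac{r_A}{w_A},\qquad
\bar g_j=\sum_{A\ni j}\frac{r_A}{w_A-1},\qquad
q_j=\|M_j\|_w^2+\sum_{A\ni j}\frac{r_A}{w_A^2}\|H1_A\|_w^2.
$$
The symbol $\preceq$ denotes the positive semidefinite order. For all $w\in(0,\infty)^m$,
$$
H=D^{-1/2}(I+K)^{-1}D^{1/2},\qquad M=D^{-1/2}K(I+K)^{-1}D^{-1/2}.\tag{4.1}
$$
In particular, $M$ is symmetric, $MD=I-H$, $J^{-1}=DH$, and ${\rm CR}(w)=m-{\rm tr}(DM)$.

**Lemma 4.1.** *Let $w\in\mathbb N^m$ and $z\in\mathbb R^m$.*

(i) *We have $\|Hz\|_w\le\|z\|_w$, $0\le M_{jj}\le g_j\le\eta$, $\|M_j\|_w^2\le g_j/4$, and $q_j\le5g_j/4$.*

(ii) *We have*
$$
-\Delta_lM=M_l^{+l}M_l^\top+\sum_{A\ni l}\frac{r_A}{w_A(w_A+1)}(H^{+l}1_A)(H1_A)^\top.
$$

(iii) *We have $M_{jj}^2\le-2\Delta_jM_{jj}$ and $q_j\le-{\rm tr}(D\Delta_jM)+q_j/(w_j+1)$.*

(iv) *We have $\sum_j(w_j-1)(M^{-j}-M)\preceq M$, and each summand is positive semidefinite.*

(v) *We have*
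$$
\sum_j(w_j-1)(M^{-j}z)_j^2\le(1+\eta)z^\top Mz,\qquad
\sum_j(w_j-1)(H^{-j}z)_j^2\le(1+\eta)\|z\|_w^2.
$$

**Proof.** Part (i) follows from (4.1), from $w_A\ge|A|\ge\nu_A$, and from the inequalities $x/(1+x)\le x$ and $x^2/(1+x)^2\le x/4$ for $x\ge0$.

Let $B$ be the matrix with rows $1_A^\top$, let $b_j=Be_j$, and put
$$
S={\rm diag}(w_A/r_A)+BDB^\top=\sum_jw_jS_j,\qquad S_j=b_jb_j^\top+{\rm diag}\{1(j\in A)/r_A\}.
$$
The matrices $S_j$ do not depend on $w$. Since $(I+GD)B^\top=B^\top{\rm diag}(r_A/w_A)S$, column $A$ of $B^\top S^{-1}$ is $(r_A/w_A)H1_A$, and $M=B^\top S^{-1}B$. Part (ii) is now the identity
$$
-\Delta_lM=B^\top(S+S_l)^{-1}S_lS^{-1}B.
$$

Put $Z_j=S^{-1/2}S_jS^{-1/2}$. Then $\sum_jw_jZ_j=I$, so $0\preceq Z_j\preceq I/w_j$. Hence $Z_j(I+Z_j)^{-1}\succeq w_jZ_j/(w_j+1)$, which gives
$$
-\Delta_jM\succeq\frac{w_j}{w_j+1}B^\top S^{-1}S_jS^{-1}B
=\frac{w_j}{w_j+1}\Big\{M_jM_j^\top+\sum_{A\ni j}\frac{r_A}{w_A^2}(H1_A)(H1_A)^\top\Big\}.
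$$
Taking the $(j,j)$ entry, and then the trace against $D$, proves (iii).

If $w_j\ge2$, then $0\preceq(w_j-1)Z_j(I-Z_j)^{-1}\preceq w_jZ_j$. Summing over $j$ and multiplying by $B^\top S^{-1/2}$ on the left and its transpose on the right proves (iv).

For (v), fix $j$ with $w_j\ge2$, and let a prime denote evaluation at $w'=w-e_j$. Since $S\succeq S'+b_jb_j^\top$, the Sherman–Morrison formula gives
$$
z^\top(M'-M)z\ge\frac{(M'z)_j^2}{1+M'_{jj}}.
$$
The first inequality of (v) follows from (i) and (iv).

For the second, put $C=J^{-1}=DH$. We have $J\preceq J'-e_je_j^\top/(w_j'w_j)$ and $C'_{jj}=w'_j(1-w'_jM'_{jj})$. The same formula gives
$$
z^\top(C-C')z\ge\frac{(C'z)_j^2}{w_j'w_j-C'_{jj}}=\frac{(H'z)_j^2}{1+M'_{jj}}.
$$
By convexity of the matrix inverse, $C-C^{-j}\preceq C(J^{-j}-J)C$. Moreover,
$$
\sum_j(w_j-1)(J^{-j}-J)=\sum_{j:w_j\ge2}\frac{e_je_j^\top}{w_j}+\sum_A\frac{w_A-|A|}{w_A-1}\,\frac{r_A}{w_A}1_A1_A^\top\preceq J.
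$$
Thus $\sum_j(w_j-1)(C-C^{-j})\preceq C\preceq D$, and the second inequality follows. $\square$

**Proof of Theorem 2.1.** Inside expectations, functions of $w$ are evaluated at $W$. They all have polynomial growth. Put
$$
t_A=r_AE\Big[\frac1{W_A-1}\Big],\qquad T=\sum_A|A|t_A=\sum_jE[\bar g_j].
$$
We shall bound every term of $R(\widehat\lambda,\lambda)-{\rm CR}(\lambda)$ by a multiple of $T$.

*Step 1: scalar bounds.* Since $W_A=X_A+|A|$ and $X_A\le W_A-2$, identity (2.3) gives
$$
r_AE\Big[1-\frac{\lambda_A}{W_A}\Big]=(|A|-1)t_A,\qquad
r_AE\Big[\frac{\lambda_A}{W_A(W_A-1)}\Big]\le t_A.\tag{4.2}
$$
For any real numbers $x_A$, the Cauchy–Schwarz inequality gives
$$
\Big(\sum_{A\ni j}r_Ax_A\Big)^2\le\eta\sum_{A\ni j}r_A\nu_Ax_A^2.
$$
We also have $\nu_A\kappa_A^2=49|A|$ and $\nu_A/(W_A-1)\le|A|/W_A$. Together with (4.2), these facts yield
$$
\sum_j\lambda_jE[\bar g_j^2]\le\eta T,\qquad
\sum_j\lambda_jE[(s_j^{+j})^2]\le49\eta T,\qquad
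E\|s\|_W^2\le49\eta T.\tag{4.3}
$$

*Step 2: an exact risk formula.* Let $\xi=\sum_j(X_jM_j^{-j}-\lambda_jM_j)$. Then
$$
E[u\mid X]=-\xi-s,\qquad {\rm Cov}(u\mid X)=\sum_A\frac{r_A\lambda_A}{W_A^2}(H1_A)(H1_A)^\top.
$$
By (2.3), for any vector-valued $F$ of polynomial growth,
$$
E[\xi^\top F]=\sum_j\lambda_jE[M_j^\top\Delta_jF].\tag{4.4}
$$
In particular, $E[\xi^\top(W-\lambda)]=\sum_j\lambda_jE[M_{jj}]$.

The next calculation is a weighted form of the isometry for the extended Poisson integral (Kabanov 1975). Expand $\|\xi\|_W^2$, write $X_j^2=X_j(X_j-1)+X_j$, and apply (2.3). This gives
$$
\begin{aligned}
E\|\xi\|_W^2={}&\sum_j\lambda_jE\|M_j\|_{W+e_j}^2+\sum_{j,l}\lambda_j\lambda_lE\Big[\langle M_j^{+l},M_l^{+j}\rangle_{W+e_j+e_l}\\
&\quad-\langle M_j,M_l^{+j}\rangle_{W+e_j}-\langle M_j^{+l},M_l\rangle_{W+e_l}+\langle M_j,M_l\rangle_W\Big].
\end{aligned}
$$
The expression in square brackets equals
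$$
\langle\Delta_lM_j,\Delta_jM_l\rangle_W+M_{jl}^{+j}\Delta_lM_{jj}+M_{jl}^{+l}\Delta_jM_{ll}.
$$
By Lemma 2.1, it follows that $R(\widehat\lambda,\lambda)=m+I_1+I_2+I_3$, where
$$
\begin{aligned}
I_1&=\sum_j\lambda_jE[q_j+M_{jj}^2-2M_{jj}],\\
I_2&=\sum_{j,l}\lambda_j\lambda_lE\big[\langle\Delta_lM_j,\Delta_jM_l\rangle_W+2M_{jl}^{+j}\Delta_lM_{jj}\big],\\
I_3&=E\big[\|s\|_W^2-2(W-\lambda)^\top s+2\xi^\top Ds\big].
\end{aligned}
$$

*Step 3: the leading term $I_1$.* By Lemma 4.1(iii), $M_{jj}^2-2M_{jj}\le-2M_{jj}^{+j}$. Hence (2.3) gives
$$
\sum_j\lambda_jE[M_{jj}^2-2M_{jj}]\le-2E\sum_j(W_j-1)M_{jj}\le-2E\,{\rm tr}(DM)+2T.
$$
By parts (i), (iii) and (iv) of Lemma 4.1, together with $D^{-j}\preceq D$,
$$
\begin{aligned}
\sum_j\lambda_jE[q_j]
&\le E\sum_j(W_j-1)\,{\rm tr}\{D^{-j}(M^{-j}-M)\}+\frac54E\sum_j\frac{W_j-1}{W_j}\bar g_j\\
&\le E\,{\rm tr}(DM)+\frac54T.
\end{aligned}
$$
Therefore $I_1\le-E\,{\rm tr}(DM)+13T/4$.

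We now pass from $W$ to $\lambda$. For any fixed vector $\beta$,
$$
W_jM_{jj}=W_jb_j^\top S(W)^{-1}b_j\ge2W_j^{1/2}\beta^\top b_j-\beta^\top S(W)\beta.
$$
Take expectations, use the linearity of $S$, and maximize over $\beta$. Since $E[W_j^{1/2}]\ge(E[1/W_j])^{-1/2}\ge\lambda_j^{1/2}$, we obtain
$$
E\,{\rm tr}(DM)\ge{\rm tr}\{D_0M(\lambda+\mathbf 1)\},\qquad D_0=D(\lambda).
$$

Put $G_1=G(\lambda+\mathbf 1)$, $K_1=D_0^{1/2}G_1D_0^{1/2}$, and $N=(I+G_1D_0)^{-1}G_1$. Then
$$
M(\lambda+\mathbf 1)=(I+N)^{-1}N\succeq N-N^2.
$$
As in Lemma 4.1(i), ${\rm tr}(D_0N^2)=\sum_j\|Ne_j\|_\lambda^2\le{\rm tr}(G_1)/4$. Next, $K_1\preceq K(\lambda)$, and $x/(1+x)$ is 1-Lipschitz on $[0,\infty)$. Comparing ordered eigenvalues therefore gives
$$
{\rm tr}\{D_0M(\lambda)\}-{\rm tr}(D_0N)\le{\rm tr}\{K(\lambda)-K_1\}={\rm tr}(G_1).
$$
By Jensen's inequality,
$$
{\rm tr}(G_1)=\sum_A\frac{r_A|A|}{\lambda_A+|A|}\le T.\tag{4.5}
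$$
Thus $E\,{\rm tr}(DM)\ge m-{\rm CR}(\lambda)-5T/4$, and
$$
m+I_1\le{\rm CR}(\lambda)+\tfrac92T.\tag{4.6}
$$

*Step 4: the term $I_2$.* Let
$$
U=\sum_{j,l}\lambda_j\lambda_lE\|\Delta_lM_j\|_W^2,\qquad
U'=\sum_{j,l}\lambda_j\lambda_lE\big[(M_{jl}^{+j})^2/W_j\big].
$$
Since $W_j(\Delta_lM_{jj})^2\le\|\Delta_lM_j\|_W^2$, the Cauchy–Schwarz inequality gives $I_2\le U+2(UU')^{1/2}$.

Apply (2.3) first in coordinate $j$ and then in coordinate $l$. By Lemma 4.1(v),
$$
U'\le\sum_{j,l}\lambda_lE[M_{jl}^2]=\sum_jE\sum_l(W_l-1)(M^{-l}e_j)_l^2\le(1+\eta)T.
$$

By Lemma 4.1(i) and (ii),
$$
\|\Delta_lM_j\|_w\le\frac12g_l^{1/2}|M_{jl}|+\sum_{A\ni l}\frac{r_A|(H1_A)_j|}{w_A(w_A+1)^{1/2}}.
$$
When $w$ is replaced by $w-e_j$, the right-hand side is at most
$$
a_{jl}(w)=\frac12\bar g_l^{1/2}|(M^{-j}e_l)_j|+\sum_{A\ni l}\frac{r_A|(H^{-j}1_A)_j|}{(w_A-1)w_A^{1/2}}.
$$
Minkowski's inequality and Lemma 4.1(v) give
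$$
\Big\{\sum_j(w_j-1)a_{jl}^2\Big\}^{1/2}\le(1+\eta)^{1/2}\Big(\frac12\bar g_l+\bar g_l\Big).
$$
By (2.3) and (4.3), $U\le\frac94(1+\eta)\eta T$. Therefore
$$
I_2\le(1+\eta)\big(\tfrac94\eta+3\eta^{1/2}\big)T.\tag{4.7}
$$

*Step 5: the shrinkage term $I_3$.* By (4.2),
$$
E[(W-\lambda)^\top s]=\sum_A\kappa_A(|A|-1)t_A.
$$
Also,
$$
\Delta_j(Ds)=\sum_{A\ni j}\frac{\kappa_Ar_A}{w_A+1}\Big(e_j-\frac{D1_A}{w_A}\Big).
$$
Using (4.4) and $MD=I-H$, we obtain
$$
E[\xi^\top Ds]=\sum_j\lambda_jE[M_{jj}s_j^{+j}]+\sum_A\kappa_Ar_A\sum_{j\in A}\lambda_jE\Big[\frac{(H1_A)_j-1}{W_A(W_A+1)}\Big].
$$
The first sum is at most $7\eta T$, by (4.3) and the Cauchy–Schwarz inequality. For the second, use $x-1\le x^2/4$, then (2.3) and Lemma 4.1(v). It is at most
$$
\frac14\sum_A\kappa_Ar_AE\Big[\frac{\sum_{j\in A}(W_j-1)(H^{-j}1_A)_j^2}{(W_A-1)W_A}\Big]
\le\frac{1+\eta}4\sum_A\kappa_At_A\le\frac12\sum_A\kappa_At_A.
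$$
Together with the last bound in (4.3), this gives
$$
I_3\le63\eta T-2\sum_A\kappa_A(|A|-3/2)t_A=(63\eta-14)T.\tag{4.8}
$$

Adding (4.6), (4.7) and (4.8) yields
$$
R(\widehat\lambda,\lambda)-{\rm CR}(\lambda)\le\Big\{(1+\eta)\big(\tfrac94\eta+3\eta^{1/2}\big)+63\eta-\tfrac{19}2\Big\}T.
$$
The coefficient of $T$ is increasing in $\eta$. At $\eta=1/8$ it is less than $1.51+7.875-9.5<-1/10$. The theorem follows from (4.5). $\square$

**Proof of Theorem 2.2.** For (i), we use the familiar fact that this loss can force an estimate to vanish at a zero count; compare Stoltenberg and Hjort (2019, Section 3.1).

Fix a sample point $(x,y)$ with $x_i=0$. Let $\lambda_i\to0$ while all other means equal one. Every aggregate contains a cell other than $i$, so the probability of $(x,y)$ has a positive limit. Bounded risk therefore forces $\delta_i(x,y)=0$. At $\lambda=\mathbf 1$, the risk is then at least $\sum_i\Pr(X_i=0)=m/e$.

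For (ii), take all $k$-element subsets, with a common exposure chosen so that the load is $\eta_0$. Then $c/k=\eta_0\{1-3/(2k)\}^2$, which exceeds $e-1$ for large $k$. The matrix $K(\mathbf 1)$ has diagonal entries $c/k$ and off-diagonal entries $(c/k)(k-1)/(m-1)$. It thus has the eigenvalue $(c/k)(m-k)/(m-1)$ with multiplicity $m-1$. As $m\to\infty$,
$$
\frac{{\rm CR}(\mathbf 1)}m\to\frac1{1+c/k}<\frac1e.
$$
An estimator with risk at most ${\rm CR}$ would have risk bounded by $m$, contradicting (i) for large $m$. $\square$

**Proof of Lemma 2.2.** We first prove $R^*\ge{\rm CR}(\theta)$ for each $\theta\in(0,\infty)^m$. Fix $\varepsilon\in(0,1)$. Let $\pi$ be a smooth density supported in $\prod_i[(1-\varepsilon)\theta_i,(1+\varepsilon)\theta_i]$, with finite Fisher information matrix $J_\pi$. Let $\lambda/t$ have density $\pi$, where $t>0$. For an estimator with bounded risk, the inequality of Van Trees (1968) states that, under the joint distribution,
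$$
E[(\delta-\lambda)(\delta-\lambda)^\top]\succeq\{E[J(\lambda)]+t^{-2}J_\pi\}^{-1}.
$$
On the support of the prior, $J(\lambda)\preceq J(\theta)/\{(1-\varepsilon)t\}$. Hence
$$
\sup_\lambda R(\delta,\lambda)\ge\frac1{1+\varepsilon}\,{\rm tr}\Big[D(\theta)^{-1}\Big\{\frac{J(\theta)}{1-\varepsilon}+\frac{J_\pi}t\Big\}^{-1}\Big].
$$
Let $t\to\infty$ and then $\varepsilon\to0$.

Next, write $K=\sum_Ar_Av_Av_A^\top$, where $v_A=D^{1/2}1_A/\lambda_A^{1/2}$ is a unit vector supported on $A$. Give the $l$th cell of an ordering $\sigma$ the mean $\varepsilon^l$. As $\varepsilon\to0$, $K$ tends to a diagonal matrix with entries $d_l(\sigma)$. Thus $\sup_\lambda{\rm CR}(\lambda)\ge V$.

For the reverse inequality, we use the following results of Lyons (2003, Theorems 5.1 and 8.1). Each orthogonal projection $\Pi$ of rank $l$ on $\mathbb R^m$ defines a random $l$-element set $F$ satisfying
$$
\Pr(F\cap A=\emptyset)=\det\{(I-\Pi)_{A,A}\}\quad\text{for all }A.
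$$
If the ranges of two projections are nested, the laws of their sets are stochastically ordered. By Strassen (1965), the sets can then be coupled so that they are nested.

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $K$, and let $\Pi_l$ project onto the first $l$ vectors of a corresponding orthonormal eigenbasis. Couple the associated sets so that $F_1\subset\dots\subset F_m$. This chain defines a random ordering $\sigma$.

The eigenvalues of $(I-\Pi_l)_{A,A}$ lie in $[0,1]$. Its determinant is therefore at most its smallest eigenvalue, which is at most $1-v_A^\top\Pi_lv_A$. Consequently,
$$
\sum_{j\le l}\mu_j=\sum_Ar_Av_A^\top\Pi_lv_A\le\sum_Ar_A\Pr(F_l\cap A\ne\emptyset)=\sum_{j\le l}E[d_j(\sigma)],
$$
with equality for $l=m$. Let $f(x)=1/(1+x)$. By convexity,
$$
E\sum_lf(d_l(\sigma))-\sum_lf(\mu_l)\ge\sum_lf'(\mu_l)\{E[d_l(\sigma)]-\mu_l\}.
$$
Since $f'(\mu_l)$ is nonincreasing in $l$, summation by parts shows that the right-hand side is nonnegative. Hence ${\rm CR}(\lambda)=\sum_lf(\mu_l)\le V$. $\square$

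**Proof of Theorem 2.3.** Part (i) follows from Theorem 2.1 and Lemma 2.2. In part (ii), every ordering has $d_l=m-l$, and Theorem 2.2(i) gives $R^*\ge m/e$. Finally, $\sum_{l\le8}1/l<8/e$, and each later term is less than $1/e$. $\square$

**Proof of Theorem 3.1.** Put $\gamma=1/(1+c)$ and $z_A=(W_A-\lambda_A)^2/W_A$. The estimator $\widetilde\lambda$ is (2.1) with $u=\gamma\sum_A(Y_A/W_A-r_A)1_A$. By the Cauchy–Schwarz inequality, $\|E[u\mid X]\|_W^2\le\gamma^2c\sum_Ar_Az_A$. Lemma 2.1 then gives
$$
R(\widetilde\lambda,\lambda)\le m+\sum_Ar_A\big\{(\gamma^2c-2\gamma)E[z_A]+\gamma^2E[\lambda_A/W_A]\big\}.
$$
By (4.2), $E[\lambda_A/W_A]\le1$ and
$$
E[z_A]=|A|-(|A|-1)E\Big[\frac{\lambda_A}{W_A-1}\Big]\ge1,
$$
where the last step uses $W_A-1\ge X_A+1$. Since $\gamma^2c-2\gamma<0$, part (i) follows.

For (ii), every ordering has $0\le d_l\le c$ and $\sum_ld_l=r_\cdot$. Thus
$$
\sum_l\frac1{1+d_l}=m-\sum_l\frac{d_l}{1+d_l}\le m-\frac{r_\cdot}{1+c},
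$$
with equality exactly when every $d_l$ is $0$ or $c$. In that case, each cell with $d_l=c$ is assigned every aggregate containing it, so these cells form a transversal. Conversely, listing a transversal first gives equality. Minimaxity follows from (i) and Lemma 2.2. $\square$

**Proof of Theorem 3.2.** For (i), put $d_l^*=\#\{h:n_h\ge l\}$. Any $t$ cells meet at most $\sum_h\min(t,n_h)=\sum_{l\le t}d_l^*$ aggregates. Hence $d^*$ majorizes every $d(\sigma)$, and convexity gives $V\le\sum_l1/(1+d_l^*)$. Equality is attained by an ordering whose $l$th cell is $(\min(l,n_1),\dots,\min(l,n_p))$ for $l\le\max_hn_h$. If $\eta\le1/8$, apply Theorem 2.3(i). If all $n_h$ are equal, the diagonal is a transversal, and Theorem 3.1 applies.

In (ii), $r_\cdot=cn^2$ and every aggregate has $n^{p-2}$ cells. A transversal is an orthogonal array of strength two and index one with $p$ factors and $n$ levels. Such an array is equivalent to $p-2$ mutually orthogonal Latin squares of order $n$, and for $p=n+1$ to a projective plane of order $n$ (van Lint and Wilson 2001). Theorem 3.1 gives the upper bound, and gives equality when the array exists.

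If $n^{p-2}\ge8c+3$, then $\eta\le1/8$ and $R^*=V$, so equality forces a transversal. For $p=n+1$, this size condition holds for all $n\ge5$. For $n=2,3,4$, projective planes exist. $\square$

### 4.2 Additional results

The minimax estimator $\widehat\lambda$ can be evaluated by solving $O(m^2)$ linear systems. Its maximum risk is much harder to compute.

**Proposition 4.1.** *Computing $R^*$ is NP-hard, even for designs with unit exposures, three aggregates through each cell, and $\eta\le1/8$.*

**Proof.** We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson 1979). Take a family of triples whose union is a set of $n$ elements. Create 27 cells for each triple. For each element, create an aggregate consisting of the cells of all triples that contain it.

Each cell lies in three aggregates and each aggregate has at least 27 cells, so $\eta\le1/8$. A transversal exists exactly when the triples contain an exact cover. By Theorems 2.3 and 3.1, this happens exactly when $R^*=m-n/4$. $\square$

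## References

Albert, J. (1985). Bayesian estimation methods for incomplete two-way contingency tables using prior beliefs of association. *Bayesian Statistics* 2.

Chen, T. and Fienberg, S. E. (1974). Two-dimensional contingency tables with both completely and partially cross-classified data. *Biometrics* 30, 629–642.

Clevenson, M. L. and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. *J. Amer. Statist. Assoc.* 70, 698–705.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.* 11, 427–444.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability.* Freeman.

Gibbons, P. C. and Greenberg, E. (1994). Bayesian reconstruction of contingency tables with partially categorized data. *Comm. Statist. Theory Methods* 23, 3349–3359.

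Hamura, Y. (2021). Bayesian shrinkage estimation for stratified count data. arXiv:2112.13245.

Hamura, Y. (2022). Bayesian estimation of multinomial cell probabilities incorporating information from aggregated observations. arXiv:2205.03851.

Hamura, Y. and Kubokawa, T. (2020). Proper Bayes minimax estimation of parameters of Poisson distributions in the presence of unbalanced sample sizes. *Braz. J. Probab. Stat.* 34, 728–751.

Hara, H. and Takemura, A. (2004). Simultaneous estimation of the means in some Poisson log linear models. Technical Report METR 2004-47, University of Tokyo.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* 6, 473–484.

Kabanov, Yu. M. (1975). On extended stochastic integrals. *Theory Probab. Appl.* 20, 710–722.

Lyons, R. (2003). Determinantal probability measures. *Publ. Math. IHÉS* 98, 167–212.

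Stoltenberg, E. A. and Hjort, N. L. (2019). Multivariate estimation of Poisson parameters. arXiv:1904.09318.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

van Lint, J. H. and Wilson, R. M. (2001). *A Course in Combinatorics*, 2nd ed. Cambridge University Press.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I.* Wiley.
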